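# The Memory Horizon of Linear Differential Equations Driven by Chaotic Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural ODE can be given a memory by appending a stable linear ODE, such as the Legendre projection used in PolyODE. We ask how far back this memory determines a chaotic trajectory when it is read with error $\sigma\to0$. For a smooth ergodic flow of entropy $h>0$, add up the decay rates of the memory from the slowest, and let $a_*$ be the rate at which the sum first exceeds $h$. Given enough states, a controllable memory determines the past up to lag $(1-o(1))\log(1/\sigma)/a_*$. We prove this for continuous input with almost every observation function. We also prove it for every observable analytic system sampled at known Poisson times, if the memory has no real eigenvalue and is controllable from each channel. Outside a borderline case, the constant is exact whenever $a_*$ does not exceed the contraction rates of the flow. Under Poisson sampling, rounding the time stamps to $\sigma^\alpha$ multiplies this horizon by $\alpha$. Our decoders know the dynamics and are not claimed to be efficient.

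## 1 Introduction

Neural ODEs process an irregularly sampled time series by alternating integration and update steps. De Brouwer and Krishnan (2023) observed that these models can forecast well and yet fail to reconstruct the past. Their remedy, PolyODE, appends a linear ODE that tracks orthogonal polynomial coefficients of the signal. It gives large gains on partially observed chaotic systems.

Their guarantee is a polynomial approximation bound, which does not involve the entropy of the source. Embedding theorems do not explain amnesia either. A flow is invertible, so its exact state already determines its whole past. The past is lost only at finite precision.

The problem we address is therefore the following: given a memory read with error $\sigma$, how long a history can any decoder recover? The answer is a multiple of $\log(1/\sigma)$, and we call the multiple the *horizon*. One might expect the slowest mode of the memory to set it. However, a mode of decay rate $a$ carries at most $a$ nats per unit time, while the source produces $h$. Reconstruction stops when the modes that have not yet decayed below $\sigma$ have total rate less than $h$.

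**Contributions.** All results concern smooth ergodic flows of positive entropy, in the limit $\sigma\to0$.

(1) We bound the horizon of every stable linear memory, under any stationary sampling independent of the source (Result 4.1).

(2) We prove lower bounds for controllable memories with enough states. They cover observable analytic systems under Poisson sampling, with a mild condition on the memory (Result 4.2), and continuous input with almost every observation function (Result 4.3). Outside a borderline case, the bounds match for slow memories and for all three-dimensional flows.

(3) In these settings, linear memories with an even number $N$ of states approach horizon $(N-D)/h$, where $D$ bounds the dimension of the source. No $N$-dimensional embedding exceeds $N/h$. Neither figure depends on the number of channels or on the sampling rate.

## 2 Related work

*Polynomial memories:* The Legendre Memory Unit (Voelker et al., 2019), HiPPO (Gu et al., 2020) and PolyODE use a linear decoder, whose error is controlled by the smoothness of the signal. Reservoir analyses commonly estimate a memory horizon from the slowest decay rate (e.g. Gu, Yang and Shi, 2026). This limits sensitivity to an old input, but does not show that the input can be recovered.

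*Embedding theorems:* Takens (1981) and Sauer et al. (1991) recover the state from delay coordinates. Barański, Gutman and Śpiewak (2020, 2023) and Śpiewak (2025) give almost sure versions, with regularity of the inverse, for delay maps and projections. Ng and Kutz (2026) treat non-uniformly sampled linear systems. The closest results for recurrent memories are those of Grigoryeva, Hart and Ortega (2023); see arXiv:2612.30242 for continuous time. These embeddings are differentiable, which is ensured by making the memory contract faster than the flow. Our results include the opposite regime, which is the one where a memory lengthens the horizon, and give the optimal error exponent there.

*Dimension theory:* Adding contraction rates until they balance the entropy is the idea behind the Kaplan–Yorke formula (1979). Badii et al. (1988) applied it heuristically to the dimension of filtered chaotic signals. Our lower bounds follow the transversality method (Pollicott and Simon, 1995; Tsujii, 2001; Jordan, Pollicott and Simon, 2007). In Result 4.2, the sampling times supply the randomness. Our upper bound adapts the counting behind Ruelle's inequality (1978), and Lemma D.1 is a return-time argument in the spirit of Ornstein and Weiss (1993).

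## 3 Background

**Chaotic sources.** Let $\varphi_t$ be the flow of a $C^\infty$ vector field $V$ on $\mathbb R^n$. Let $\mu$ be an ergodic invariant probability measure on a compact invariant set $K$, with entropy $h=h_\mu(\varphi_1)>0$. We cut off $V$ away from $K$ and rescale so that $\operatorname{diam}K\le1$. Fix $\Lambda$ such that the first two derivatives of $\varphi_t$ are bounded by $e^{\Lambda|t|}$.

The present state is $z\sim\mu$, and the state at lag $\tau$ is $z^\tau=\varphi_{-\tau}(z)$. By Ruelle's inequality, there are negative Lyapunov exponents. Let $\chi_-\le\chi_+$ be their smallest and largest absolute values.

We set $D=n$. If $\log\mu(B(z,r))/\log r$ converges almost everywhere to a constant as $r\to0$, then $D$ may instead be that constant.

**Entropy.** Put $\operatorname{dist}_L(z,z')=\sup_{0\le\tau\le L}|z^\tau-z'^\tau|$, with closed balls $B_L(z,r)$. For almost every $z$,
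$$\lim_{\delta\to0}\liminf_{L\to\infty}\frac{-\log\mu(B_L(z,\delta))}{L}=h=\lim_{\theta\to0}\limsup_{L\to\infty}\frac{-\log\mu(B_L(z,e^{-\theta L}))}{L}.\tag{1}$$

Indeed, for an invariant measure of a $C^2$ diffeomorphism of a closed manifold, both limits equal the local entropy, whose mean is the entropy (Brin and Katok, 1983; Ben Ovadia and Rodriguez Hertz, 2023, Theorem 3.4). Apply this to $\varphi_{-1}$ on a large torus. The local entropy is flow invariant, hence constant. Passing from integer to real lags changes radii by a bounded factor.

**Linear memories.** Let $A\in\mathbb R^{N\times N}$ have eigenvalues with real parts $-a_1,\dots,-a_N$, where $0<a_1\le\dots\le a_N$. Let $B\in\mathbb R^{N\times d}$ have columns $b_j$, and let $g:\mathbb R^n\to\mathbb R^d$ be a $C^1$ observation function. The memory state is
$$c(z)=\sum_{j=1}^d\int_0^\infty e^{A\tau}b_j\,g_j(z^\tau)\,\omega_j(d\tau).\tag{2}$$
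The sampling scheme $\omega=(\omega_j)$ is a stationary family of random measures on $\mathbb R$, of finite intensity and independent of $z$. Two cases matter here.

- *Continuous input.* Each $\omega_j$ is Lebesgue measure, so $\dot c=Ac+Bx(t)$ for the observed signal $x$. This is the memory bank of PolyODE with an exact forward process.
- *Poisson sampling.* The $\omega_j$ are independent Poisson processes with arbitrary positive rates. The integration step is $\dot c=Ac$, and the update step is $c\leftarrow c+b_jx_j(t)$. This is a linear ODE-RNN (Rubanova et al., 2019).

## 4 Methodology

**Problem Setup.** Write $\ell=\log(1/\sigma)$. A *reading* is any $\hat c$ with $|\hat c-c|\le\sigma$. This covers rounding, and any measurement or forecasting error that moves $c$ by at most $\sigma$.

A *decoder* is a measurable map from a reading and the sampling times to a continuous path $\hat z(\tau)$. It may depend on $\sigma$ and on the model $(V,\mu,g,A,B)$.

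**Definition (Horizon).** A number $s>0$ is *reachable* if, for every $\delta>0$, there are decoders such that, with probability tending to one as $\sigma\to0$, every reading gives
$$\sup_{0\le\tau\le s\ell}|\hat z(\tau)-z^\tau|\le\delta.$$
The horizon $\mathcal T$ is the supremum of the reachable numbers, or $0$ if there are none. Under Poisson sampling, $\mathcal T_\alpha$ denotes the horizon when the sampling times are rounded to a grid of step $\sigma^\alpha$.

**The critical rate.** If $\sum_i a_i>h$, let $k$ be the least index with $a_1+\dots+a_k>h$, and put
$$a_*=a_k,\qquad \kappa=k-1+\frac{h-a_1-\dots-a_{k-1}}{a_k}.$$
We say that the memory has *enough states* if $\sum_i a_i>h$ and $N>D+\kappa$.

Define $a_\flat$ like $a_*$, with $\ge h$ in place of $>h$, and set $a_\flat=\infty$ if $\sum_i a_i<h$. With enough states, $a_\flat=a_*$ outside the borderline case where $h$ equals a partial sum. Finally, put
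$$\lambda_-=\min(a_\flat,\chi_-),\qquad\lambda_+=\min(a_*,\chi_+).$$

### 4.1 Limits on reverse reconstruction

**Result 4.1.** *Every memory (2) satisfies $\mathcal T\le1/\lambda_-$, even if the decoder also reads $z$ with error $\sigma$. Every measurable embedding $c(z,\omega)\in\mathbb R^N$, linear or not, satisfies $\mathcal T\le N/h$.*

In particular, the state of the flow alone has horizon at most $1/\chi_-$. A neural ODE that has learned the true dynamics is amnesic in this sense, whichever decoder replaces backward integration. The proof is in Appendix E.

### 4.2 Irregular sampling

Call $z\in K$ *observable* if two conditions hold:

- No other point of $K$ has the same output $\tau\mapsto g(z^\tau)$.
- For every $v\ne0$, the linearized output $\tau\mapsto\nabla(g\circ\varphi_{-\tau})(z)v$ is not identically zero.

**Result 4.2.** *Assume Poisson sampling. Let $V$ and $g$ be analytic near $K$, and let almost every point be observable. Suppose that $A$ has no real eigenvalue, each pair $(A,b_j)$ is controllable, and the memory has enough states.*

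*(i) For every $\varepsilon>0$ there are decoders such that, with probability tending to one, every reading gives*
$$|\hat z(\tau)-z^\tau|\le\sigma^{1-\varepsilon}e^{\lambda_+\tau}\qquad\text{for all }\tau\ge0.\tag{3}$$
*Hence $1/\lambda_+\le\mathcal T\le1/\lambda_-$.*

*(ii) For $0<\alpha\le1$, we have $\alpha/\lambda_+\le\mathcal T_\alpha\le\alpha/\lambda_-$. Without the sampling times, the horizon is $0$.*

Neither the system nor the observation function is perturbed here. The proof is in Appendices B, C and F.

### 4.3 Continuous input

Place $K$ inside a torus with real Fourier basis $(e_m)$, and fix an integer $q>n+1$. Let $\psi$ have $d$ independent components of the form $\sum_m(1+|m|)^{-q}\gamma_me_m$, with independent standard Gaussian coefficients $\gamma_m$. Then $\psi$ is almost surely $C^1$, and has any prescribed finite smoothness if $q$ is large.

**Result 4.3.** *Assume continuous input, with $(A,B)$ controllable and enough states. For every $g_0\in C^1$ and almost every $\psi$, the conclusions of Result 4.2(i) hold for $g=g_0+\psi$.*

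No time stamps are needed, and one channel suffices. The proof is in Appendices B and D.

**Remarks.** Assume $a_\flat=a_*$. In both settings, the bounds give the exact values
$$\mathcal T=\frac1{a_*}\quad\text{if }a_*\le\chi_-,\qquad\qquad \mathcal T=\frac1{\min(a_*,\chi_-)}\quad\text{if }n=3.$$
The second holds because a chaotic three-dimensional flow has only one negative exponent.

## 5 Examples

**A nearly optimal memory.** Let $N>D$ be even and $a>h/(N-D)$. Take
$$A=\bigoplus_{m=1}^{N/2}\begin{pmatrix}-a&2\pi m\\-2\pi m&-a\end{pmatrix},\qquad b_j=(1,0,\dots,1,0)^\top\ \text{ for every }j.$$
The eigenvalues are distinct and non-real, and each $(A,b_j)$ is controllable. Also $a_*=a$ and $\kappa=h/a<N-D$. For the sources of Results 4.2 and 4.3, the horizon is therefore at least $1/a$, which approaches $(N-D)/h$.

By Result 4.1, no nonlinear encoder can gain more than $D$ additional states would give. All channels share the same $N$ states, whereas PolyODE keeps a separate bank for each.

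**Irregular sampling can help.** Sample all channels of this memory together at unit spacing. Since $e^A=e^{-a}I$, the state lies on a bounded segment determined by the sampling phase. The count in Appendix E then gives $\mathcal T\le1/h$. Known Poisson times, at any rate, give nearly $(N-D)/h$.

**Legendre memory.** With $m$ coefficients per channel and window $\Delta$, the matrix of PolyODE has diagonal entries $-(2i+1)/\Delta$ for $0\le i<m$. Hence $\sum_i a_i=dm^2/\Delta$. If $dm^2<h\Delta$, the bank and the true state together still have horizon at most $1/\chi_-$.

**Lorenz63.** Suppose the first two coordinates are observed, as in the PolyODE experiments. The equation $\dot x_2=x_1(r-x_3)-x_2$ determines $x_3$ and its variation unless $x_1\equiv0$. That happens only on the $x_3$-axis, which is null when $h>0$. So Result 4.2 applies.

The usual numerical estimates are $h\approx0.906$ and $\chi_\pm\approx14.57$. With $D=3$ they give:

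| Representation | Horizon |
|---|---|
| State of the flow | about $0.069$ |
| The memory above, $N=32$ | at least about $32$ |
| Any embedding in $\mathbb R^{32}$ | at most about $35.3$ |

## 6 Conclusion

Under the hypotheses above, the history that a slow linear memory retains is set by the entropy of the source and the decay rates of the memory. Equal rates bring it within $D$ states of the information limit.

Several questions remain open. We do not give an efficient decoder or a bound at fixed $\sigma$. We do not show that $N>D+\kappa$ is necessary. Our bounds also differ when $\chi_-<\min(a_*,\chi_+)$.

## References

- R. Badii et al. Dimension increase in filtered chaotic signals. *Phys. Rev. Lett.*, 1988.
- K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.
- K. Barański, Y. Gutman, A. Śpiewak. Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918, 2023.
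- S. Ben Ovadia, F. Rodriguez Hertz. Neutralized local entropy and dimension bounds for invariant measures. arXiv:2302.10874, 2023.
- M. Brin, A. Katok. On local entropy. *Geometric Dynamics*, 1983.
- E. De Brouwer, R. G. Krishnan. Anamnesic neural differential equations with orthogonal polynomials projections. *ICLR*, 2023.
- Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.
- L. Grigoryeva, A. Hart, J.-P. Ortega. Learning strange attractors with reservoir systems. *Nonlinearity*, 2023.
- A. Gu et al. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.
- W. Gu, C. Yang, L. Shi. Koopman identification of nonlinear systems via reservoir liftings. arXiv:2605.04917, 2026.
- T. Jordan, M. Pollicott, K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. *Comm. Math. Phys.*, 2007.
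- J. Kaplan, J. Yorke. Chaotic behavior of multidimensional difference equations. *Lecture Notes in Math.* 730, 1979.
- F. Ng, J. N. Kutz. Stable Takens' embedding theorem for non-uniformly-sampled linear systems. arXiv:2608.14001, 2026.
- D. Ornstein, B. Weiss. Entropy and data compression schemes. *IEEE Trans. Inform. Theory*, 1993.
- M. Pollicott, K. Simon. The Hausdorff dimension of λ-expansions with deleted digits. *Trans. AMS*, 1995.
- Y. Rubanova, R. Chen, D. Duvenaud. Latent ODEs for irregularly-sampled time series. *NeurIPS*, 2019.
- D. Ruelle. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.*, 1978.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.
- A. Śpiewak. On the regularity of time-delayed embeddings with self-intersections. arXiv:2505.06712, 2025.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
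- M. Tsujii. Fat solenoidal attractors. *Nonlinearity*, 2001.
- A. Voelker, I. Kajić, C. Eliasmith. Legendre Memory Units. *NeurIPS*, 2019.

# Appendix

Throughout, $\ell$ is large. A *$\sigma$-cube* is a cell of diameter $\sigma$ in a cubic grid, and $[x]_\sigma$ is the center of the cube containing $x$.

## A Preliminary estimates

**Lemma A.1 (Names).** *For every $\eta>0$ there are $\delta>0$, $\theta\in(0,\eta)$, $L_0$, and a set $\Gamma_0$ of measure at least $1-\eta$, such that for all $L\ge L_0$:*

*(a) $\Gamma_0$ splits into at most $e^{(h+\eta)L}$ sets, called $L$-names, of $\operatorname{dist}_L$-diameter at most $e^{-\theta L}\le\delta$.*

*(b) A set $E$ of $\operatorname{dist}_L$-diameter at most $2\delta$ meets at most $e^{2\eta L}$ names, and $\mu(E\cap\Gamma_0)\le e^{-(h-\eta)L}$.*

*Proof.* By (1), we may arrange that for $z\in\Gamma_0$ and $L\ge L_0$,
$$\mu(B_L(z,3\delta))\le e^{-(h-\eta)L},\qquad\mu(B_L(z,\tfrac14e^{-\theta L}))\ge e^{-(h+\eta)L}.$$
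Choose a maximal set of centers in $\Gamma_0$ at mutual distances greater than $\frac12e^{-\theta L}$. Assign each point to a center within that distance. The balls of radius $\frac14e^{-\theta L}$ around the centers are disjoint, which gives (a). If $z\in E\cap\Gamma_0$, then $B_L(z,3\delta)$ contains $E$ and the balls of all names meeting $E$. This gives (b). ∎

**Lemma A.2 (Separation of orbits).** *Fix $\theta,S>0$, and $0\le a<a'$ with no Lyapunov exponent in $(-a',-a)$. For $z$ outside a set of measure $o(1)$, all $z'\in K$ and all $\tau\ge0$:*

*(a) If $\operatorname{dist}_{S\ell}(z,z')\le e^{-\theta\ell}$, then $|z^\tau-z'^\tau|\le e^{\theta\ell}\max\big(e^{a\tau}|z-z'|,\ e^{a'(\tau-S\ell)}\big)$.*

*(b) In all cases, $|z^\tau-z'^\tau|\le e^{\theta\ell}e^{\chi_+\tau}\max(\sigma,|z-z'|)$.*

*Proof.* Let $t=S\ell/m$, with $m$ a fixed integer so large that $\Lambda t\le\theta\ell/10$. If $|v|\le e^{-\theta\ell/4}$, Taylor's formula shows that $|\varphi_{\pm t}(y+v)-\varphi_{\pm t}(y)|$ and $|\nabla\varphi_{\pm t}(y)v|$ agree within a factor $2$. Put $u_j=\log|z^{jt}-z'^{jt}|$, and fix $\varepsilon>0$ with $\varepsilon S\le\theta/4$ and $a+\varepsilon<a'-\varepsilon$.

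(a) Split a vector at $z^{jt}$ into its Oseledets components with exponents $\ge-a$ and $\le-a'$. Bound the first by its image under $\nabla\varphi_t$, and the second by its image under $\nabla\varphi_{-t}$. The projections are bounded in probability, and the number of grid points is fixed. So, outside a set of measure $o(1)$,
$$u_j\le\max\big(u_{j-1}+(a+\varepsilon)t,\ u_{j+1}-(a'-\varepsilon)t\big),\qquad0<j<m.$$
Once an increment of $(u_j)$ exceeds $(a+\varepsilon)t$, all later increments are therefore at least $(a'-\varepsilon)t$. Since $u_m\le0$,
$$u_j\le\max\big(u_0+ajt,\ a'(jt-S\ell)\big)+\varepsilon S\ell.$$
Lags between grid points cost another $\Lambda t$. For $\tau\ge S\ell$, the claim follows from $\operatorname{diam}K\le1$.

(b) Take $S=1/\chi_+$, since larger lags are trivial. By Oseledets' theorem, $u_{j+1}\le u_j+(\chi_++\varepsilon)t$ whenever $u_j\le-\theta\ell/4$. Iterate this bound. Once the iterated bound exceeds $-\theta\ell/4$, the right side of (b) exceeds $1$. ∎

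Let $\Pi_a$ be the spectral projection of $A$ for the eigenvalues of real part $-a$. For $0<\eta<a_1$, put
$$M(\omega)=\sum_j\int_0^\infty(1+\tau)^Ne^{-\eta\tau}\omega_j(d\tau),$$
which has finite mean.

**Lemma A.3 (Fading).** *If $R\ge1$ and $|z^\tau-z'^\tau|\le R\sigma e^{\tau/s}$ for all $\tau\ge0$, then*
$$|\Pi_a(c(z)-c(z'))|\le C\,M(\omega)\,R\,e^{\eta s\ell}\sigma^{\min(1,as)},$$
*where $C$ depends only on $A$, $B$ and the Lipschitz constant of $g$ on $K$.*

*Proof.* Use $\|\Pi_ae^{A\tau}\|\le C(1+\tau)^Ne^{-a\tau}$ in (2). The function $e^{-(a-\eta)\tau}\min(1,\sigma e^{\tau/s})$ is largest at $\tau=0$ or at $\tau=s\ell$. ∎

**Lemma A.4 (The present state).** *For every $\eta>0$ there is a set of measure at least $1-\eta$ whose intersection with any ball of radius $\sigma^\rho$, $0\le\rho\le1$, meets at most $\sigma^{-D(1-\rho)-\eta}$ of the $\sigma$-cubes.*

*Proof.* For $D=n$, compare volumes. Otherwise, Egorov's theorem gives a set on which
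$$C^{-1}r^{D+\eta/3}\le\mu(B(z,r))\le Cr^{D-\eta/3}\qquad(r\le3).$$
Choose a point of the intersection in each cube that it meets. The $\sigma$-balls around these points have bounded overlap, and lie in the ball of radius $3\sigma^\rho$ around any one of them. Compare measures. ∎

## B Reconstruction from a smoothing estimate

Let $\zeta$ be the random ingredient of the memory, either $\omega$ or $\psi$. Appendices C and D verify the following property.

**Property (S).** For every $\beta>0$ and finite $\mathcal S\subset[0,\infty)$ there is a constant $C$ as follows. For all large $\ell$ there are a set $\Gamma_1\subset K$, a sigma-field $\mathcal G$ of events of $\zeta$, and an event $\mathcal E$ determined by $z$ and $\mathcal G$, with $\mu(\Gamma_1),\mathbb P(\mathcal E)\ge1-\beta$. On $\mathcal E$, for $z,z'\in\Gamma_1$, $s\in\mathcal S$ and $|\xi|\le1/\sigma$,
$$\Big|\mathbb E_\zeta\big[e^{i\xi\cdot(c(z)-c(z'))}\,\big|\,\mathcal G\big]\Big|\le C\Big(1+\sigma^\beta\,|e^{A^\top s\ell}\xi|\,|z^{s\ell}-z'^{s\ell}|\Big)^{-N-1}.$$

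**Proposition B.1.** *If the memory has enough states and satisfies (S), then (3) holds for decoders that know $\zeta$. If $\mathcal E$ is always the sure event, this is true for almost every fixed $\zeta$.*

We sort the states that could be confused with $z$ by two numbers: their distance now, and the lag at which they separate from $z$. We then show that only states close to $z$ in both senses carry appreciable mass.

**Step 1: the exponent.** Put $s_*=1/a_*$ and
$$G(\rho,s)=\sum_i\min(\rho,a_is)-D\rho-hs,\qquad J(\rho,s)=G(1,\max(s,s_*))-G(\rho,s).$$
We claim that $J>0$ on $[0,1]\times[0,\infty)$, unless $\rho=1$ and $s\ge s_*$.

By the definition of $k$, the function $G(1,\cdot)$ increases strictly up to $s_*$ and does not increase afterwards. Its maximum is $N-D-\kappa>0$. For $s\le s_*$, the claim follows from $G(\rho,s)=\rho\,G(1,s/\rho)$ and $G(0,s)\le0$. For $s\ge s_*$, the modes $i\ge k$ give
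$$J(\rho,s)\ge(N-k+1-D)(1-\rho),$$
and the first factor is positive because $\kappa\ge k-1$.

Fix a small $\varepsilon>0$. Call $(\rho,s)\in[0,1]\times[0,2/a_1]$ *bad* if $\rho\le1-\varepsilon$ or $s\le s_*-\varepsilon$. By compactness, $J\ge J_0>0$ on the bad pairs.

**Step 2: typical points and types.** Take a small $\beta\le\varepsilon$ with $s_*/\beta$ an integer. Constants in $O(\beta)$ do not depend on $\beta$. Let $S$ be the least multiple of $\beta$ with $S\ge1/a_1$. Put $\mathcal S=\{0,\beta,\dots,S\}$ and $L=\beta\ell$. Apply Lemma A.1 with $\eta=\beta^2$, and put $r=e^{-\theta L}$.

Let $\Gamma$ consist of the points $z\in\Gamma_1$ such that:

- $z$ lies in the set of Lemma A.4 for $\eta=\beta$;
- $z^{jL}\in\Gamma_0$ for $0\le j<S/\beta$;
- for all positive $s\in\mathcal S$, all $R\ge1$ and all $z'\in K$,

$$\operatorname{dist}_{s\ell}(z,z')\le r,\quad|z-z'|\le R\sigma\quad\Longrightarrow\quad|z^\tau-z'^\tau|\le R\sigma^{1-\beta}e^{\tau/s}\ \ \text{for all }\tau\ge0.\tag{4}$$

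For $\tau\le s\ell$, condition (4) follows from Lemma A.2(a) with $a=1/s$ and $a'$ slightly larger. For larger $\tau$ it is trivial. Hence $\mu(\Gamma)\ge1-O(\beta)$.

The *type* $(\rho,s)$ of a pair $z,z'\in\Gamma$ is defined as follows. The number $\rho$ is the largest multiple of $\beta$ in $[0,1]$ with $|z-z'|\le\sigma^\rho$. The number $s$ is the largest element of $\mathcal S$ with $\operatorname{dist}_{s\ell}(z,z')\le r$, or $0$ if there is none. The type is symmetric in the pair. By maximality,
$$\max(\sigma,|z-z'|)\ge\sigma^{\rho+\beta},\qquad|z^{s\ell}-z'^{s\ell}|\ge re^{-\Lambda L}=\sigma^{O(\beta)}\ \text{ if }s<S.\tag{5}$$

**Step 3: three estimates.** Fix a type and put $s'=\max(s,s_*)$. Let $U(z)\subset\Gamma$ be the set of points that form a pair of this type with $z$. Partition $\Gamma$ according to the $\sigma$-cube of $z$ and the $L$-names of $z^{jL}$ for $0\le j<s'/\beta$. Let $Q(z)$ be the cell containing $z$.

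*First, few points of $U(z)$ have nearly the same memory state as $z$.* Esseen's inequality (1966) states that a random vector $Z\in\mathbb R^N$ satisfies
$$\mathbb P(|Z|\le3\sigma)\le C\sigma^N\int_{|\xi|\le1/\sigma}|\mathbb Ee^{i\xi\cdot Z}|\,d\xi.$$
Apply it to $Z=c(z)-c(z')$, conditionally on $\mathcal G$. By (S) at lags $0$ and $s\ell$, the integrand is at most $C(1+\|\xi\|)^{-N-1}$, for the norm
$$\|\xi\|=\max\big(\sigma|\xi|,\ \sigma^\beta|z-z'||\xi|,\ \sigma^\beta|z^{s\ell}-z'^{s\ell}||e^{A^\top s\ell}\xi|\big).$$
The integral is therefore at most a constant times the volume of the unit ball of this norm. By (5), the spectral component of rate $a$ of a vector in that ball has size at most $\sigma^{-\min(\rho,as)-O(\beta)}$. When $s=S$, this uses $aS\ge1\ge\rho$.

Integrate over $z'\in U(z)$ and apply Markov's inequality. On $\mathcal E\cap\{z\in\Gamma\}$, except with probability $\sigma^\beta$,
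$$\mu\{z'\in U(z):|c(z')-c(z)|\le3\sigma\}\le\sigma^{N-\sum_i\min(\rho,a_is)-O(\beta)}\,\mu(U(z)).\tag{6}$$

*Second, $U(z)$ is not much heavier than $Q(z)$.* A set $U(z')$ meets at most $\sigma^{-D(1-\rho)-\beta}$ cubes. It allows at most $e^{2\eta L}$ names for each $j<s/\beta$, and at most $e^{(h+\eta)L}$ for each remaining $j$. So it meets at most
$$m=\sigma^{-D(1-\rho)-h(s'-s)-O(\beta)}$$
cells. By symmetry of the type,
$$\int_\Gamma\frac{\mu(U(z))}{\mu(Q(z))}\,d\mu(z)=\int_\Gamma\int_{U(z')}\frac{d\mu(z)}{\mu(Q(z))}\,d\mu(z')\le m.$$
Hence, outside a set of measure $\sigma^\beta$,
$$\mu(U(z))\le\sigma^{-D(1-\rho)-h(s'-s)-O(\beta)}\,\mu(Q(z)).\tag{7}$$

*Third, many points of $Q(z)$ have nearly the same memory state as $z$.* Fix $\zeta$. By (4) and Lemma A.3, for large $\ell$ the image of each cell under $c$ meets at most $\sigma^{-N+\sum_i\min(1,a_is')-O(\beta)}$ of the $\sigma$-cubes. Split each cell accordingly. The pieces lighter than $\sigma^\beta$ times the average in their cell have total measure at most $\sigma^\beta$. Outside these pieces,
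$$\mu(Q(z))\le\sigma^{-N+\sum_i\min(1,a_is')-O(\beta)}\,\mu\{z'\in\Gamma:|c(z')-c(z)|\le\sigma\}.\tag{8}$$

Combining (6), (7) and (8) gives
$$\frac{\mu\{z'\in U(z):|c(z')-c(z)|\le3\sigma\}}{\mu\{z'\in\Gamma:|c(z')-c(z)|\le\sigma\}}\le\sigma^{J(\rho,s)-O(\beta)}.\tag{9}$$
If $\beta$ is small compared with $J_0$, the sum of (9) over the finitely many bad types tends to zero.

**Step 4: the decoder.** Consider the separable metric
$$\operatorname{dist}_*(z,z')=\sup_{\tau\ge0}e^{-a_*\tau}|z^\tau-z'^\tau|.$$
If a pair is not of bad type, apply (4) with $\min(s,s_*)$ in place of $s$ and $R=\sigma^{-\varepsilon}$. Use $\operatorname{diam}K\le1$ for $\tau>s_*\ell$. This gives $\operatorname{dist}_*(z,z')\le\sigma^{1-C\varepsilon}$, with $C$ independent of $\varepsilon$.

Given $\hat c$, restrict $\mu$ to $\{z'\in\Gamma:|c(z')-\hat c|\le2\sigma\}$. Let $\hat z$ be the first point of a fixed dense sequence in $K$ whose $\operatorname{dist}_*$-ball of radius $2\sigma^{1-C\varepsilon}$ holds more than half of this mass. Output its backward orbit.

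By (9), for every reading, the ball of radius $\sigma^{1-C\varepsilon}$ around $z$ holds more than half of the mass. So $\hat z$ exists, the two balls intersect, and $\operatorname{dist}_*(\hat z,z)\le3\sigma^{1-C\varepsilon}$. This is (3) with rate $a_*$, after renaming $\varepsilon$. Lemma A.2(b) then gives it with rate $\chi_+$ too.

The failure probability is $O(\beta)+o(1)$. Letting $\beta\to0$ slowly proves the first assertion.

For the second, only (6) involves averaging over $\zeta$. Its failure probabilities are summable over integer $\ell$. So, for almost every $\zeta$, the measure of the points $z$ where (6) fails tends to zero along the integers. Countably many $\varepsilon$ and $\beta$ suffice. For non-integer $\ell$, use the decoder for $\lfloor\ell\rfloor$. ∎

## C Smoothing by Poisson sampling

Assume the hypotheses of Result 4.2, and extend $g$ smoothly away from $K$.

**Lemma C.1.** *If $F\not\equiv0$ is analytic on $\mathbb R$ and $\xi\ne0$, then $F(\tau)\,\xi^\top e^{A\tau}b_j$ is not constant.*

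*Proof.* By controllability, $p(\tau)=\xi^\top e^{A\tau}b_j$ is not identically zero. As $\tau\to\infty$, we have $p(\tau)=\tau^me^{-a\tau}(P(\tau)+o(1))$ for a nonzero finite sum $P$ of sinusoids. Since $A$ has no real eigenvalue, $P$ has mean zero, so $p$ changes sign. If $Fp$ were constant, the constant would be zero, which forces $F\equiv0$. ∎

**Lemma C.2.** *Let $K_0$ be a compact set of observable points. There are $C,\gamma>0$ such that for all $z\in K_0$, $z'\in K$ and $\xi\in\mathbb R^N$,*
$$\min_j\Big|\int_0^1\exp\Big(i\big(g_j(z^\tau)-g_j(z'^\tau)\big)\,\xi^\top e^{A\tau}b_j\Big)d\tau\Big|\le C(1+|\xi||z-z'|)^{-\gamma}.$$

*Proof.* Consider the compact set of parameters $(z,r,v,e)$ with $z\in K_0$, $0\le r\le1$, $|v|=|e|=1$ and $z+rv\in K$. Put
$$F(\tau)=\int_0^1\nabla(g\circ\varphi_{-\tau})(z+urv)\,v\,du.$$
For $r>0$, this is the difference of two outputs divided by $r$. For $r=0$, it is a linearized output. In both cases $F$ is analytic, and nonzero by observability.

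By Lemma C.1, some phase $f(\tau)=F_j(\tau)\,e^\top e^{A\tau}b_j$ is not constant. So $[0,1]$ splits into finitely many closed intervals, on each of which some derivative of $f$ of order $m\ge1$ has no zero. These lower bounds persist for nearby parameters.

On each interval, van der Corput's lemma bounds the integral of $e^{i\lambda f}$ by $C|\lambda|^{-1/m}$. For $m=1$, integrate by parts instead. Take a finite cover of the parameter set, and put $|\lambda|=|\xi|r$. ∎

**Proof of (S).** Take $\Gamma_1=K$, and choose $K_0$ with $\mu(K_0)\ge1-\beta/(2|\mathcal S|)$. For $s\in\mathcal S$ and $0\le i<R$, call the interval $[s\ell+i,s\ell+i+1)$ *useful* if $z^{s\ell+i}\in K_0$ and it contains exactly one sample of each channel.

Let $\mathcal E$ be the event that each $s\in\mathcal S$ has at least $(N+1)/\gamma$ useful intervals. By Poincaré recurrence and independence, $\mathbb P(\mathcal E)\ge1-\beta$ for large $R$. By stationarity, $R$ does not depend on $\ell$. All these intervals are disjoint when $\ell$ is large.

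Let $\mathcal G$ record the number of samples of each channel in each interval, and all samples outside the intervals. Given $\mathcal G$, the remaining samples are independent and uniform, so the characteristic function factorizes.

In each useful interval, apply Lemma C.2 to $z^{s\ell+i}$, $z'^{s\ell+i}$ and $e^{A^\top(s\ell+i)}\xi$. Since $i<R$, replacing $s\ell+i$ by $s\ell$ changes norms by bounded factors. Multiplying these bounds gives (S), and hence Result 4.2(i). ∎

## D Smoothing by a typical observation function

**Lemma D.1 (No close returns).** *Fix $t_0,\vartheta,S_0>0$. The set of $z$ such that $|z^{\tau_1}-z^{\tau_2}|\le e^{-\vartheta\ell}$ for some $\tau_1,\tau_2\in[-1,S_0\ell]$ with $\tau_2-\tau_1\ge t_0$ has measure $o(1)$.*

*Proof.* By invariance we may assume $\tau_1\ge0$, after increasing $S_0$. Put $t=\tau_2-\tau_1$ and $T=\vartheta\ell/(2\Lambda)$. Then $|z^\tau-z^{\tau-t}|\le e^{-\vartheta\ell/2}$ whenever $|\tau-\tau_2|\le T$. Iterating $O(\ell)$ times shows that the orbit on $[\tau_2,\tau_2+T]$ is, up to $o(1)$, the periodic continuation of the orbit on $[\tau_1,\tau_2)$.

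Apply Lemma A.1. Sort the returning points of $\Gamma_0$ by the values of $\tau_1,\tau_2$ rounded to precision $\ell^{-2}$, and then by their $(\tau_2+L_0+1)$-name, using the rounded $\tau_2$.

Two points of one class are $\delta$-close up to lag $\tau_2+1$. Their periods differ by $O(\ell^{-2})$, so they remain $2\delta$-close up to lag $\tau_2+T-1$. By Lemma A.1(b), each class has measure at most $e^{-(h-\eta)(\tau_2+T-1)}$. Summing over the classes, the total measure is at most
$$\eta+C\ell^6e^{2\eta S_0\ell-(h-\eta)T}.$$
The second term tends to zero for every small $\eta$. ∎

**Proof of (S).** Take $\mathcal G$ trivial and $\mathcal E$ the sure event. For a function $u$ with values in $\mathbb R^d$, put
$$\mathcal L(u)=\int_0^\infty\xi^\top e^{A\tau}B\,\big(u(z^\tau)-u(z'^\tau)\big)\,d\tau.$$
The variable $\mathcal L(\psi)$ is Gaussian. If $\Sigma$ is its standard deviation, the left side of (S) equals $e^{-\Sigma^2/2}$. By Cauchy–Schwarz in the Fourier basis,
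$$\Sigma\ge C^{-1}|\mathcal L(u)|/\|u\|_{C^q}\tag{10}$$
for every smooth $u$. It remains to choose $u$.

*A flow box.* The equilibria are $\mu$-null, because $\mu$ is ergodic and $h>0$. Choose $v_0>0$ so that, with probability at least $1-\beta/2$, we have $|V(z^{s\ell+1})|\ge v_0$ for all $s\in\mathcal S$.

Fix such a $z$ and $s$, and put $\tau_0=s\ell+1$ and $y=z^{\tau_0}$. The map
$$\Phi(w,t)=\varphi_{-t}(y+w),\qquad w\perp V(y),$$
is a chart on $|w|,|t|<t_0$. The radius $t_0$ and the $C^q$ bounds on $\Phi^{\pm1}$ depend only on the system and $v_0$.

Let $\Gamma_1$ consist of the points that also have no close return, in the sense of Lemma D.1 with $S_0=3/a_1$ and a small $\vartheta$ chosen below. Put $r=e^{-\vartheta\ell}/4$.

A *crossing* is a lag at which an orbit meets the disc $\{\Phi(w,0):|w|<2r\}$. Distinct crossings of one orbit are at least $t_0$ apart. So in $[-1,S_0\ell]$, the point $z$ has only the crossing $\tau_0$. A point $z'\in\Gamma_1$ has at most one crossing there, say $z'^{\tau_1}=y+w'$.

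*Test functions.* Let $I$ be $[-r,0]$ or $[0,r]$, chosen so that $\tau_1+I$ lies on one side of $0$. Take $u(\Phi(w,t))=p(w)f(t)$, with $p$ supported in $|w|<2r$ and $f$ supported in $I$. Put
$$\xi_0=e^{A^\top\tau_0}\xi,\qquad m(f)=\int e^{At}Bf(t)\,dt.$$
Then
$$\mathcal L(u)=\big(p(0)\,\xi_0-p(w')\,e^{A^\top(\tau_1-\tau_0)}\xi_0\big)\cdot m(f)+O(\sigma^2\|u\|_\infty|\xi|).\tag{11}$$
The error comes from crossings beyond $S_0\ell$. The term with $p(w')$ is absent if $z'$ has no crossing in $[-1,S_0\ell]$, or if $\tau_1+I\subset(-\infty,0]$.

Let $\chi_I$ be a fixed bump function rescaled to $I$. By controllability and Taylor's formula, the matrix $W=\int\chi_I\,e^{At}BB^\top e^{A^\top t}dt$ has all eigenvalues at least $C^{-1}r^{2N-1}$. For any unit vector $e$, the choice $f=\chi_IB^\top e^{A^\top t}W^{-1}e$ therefore gives $m(f)=e$ and $\|f\|_{C^q}\le r^{-C}$.

We now choose $p$, with $\|p\|_{C^q}\le r^{-C}$, so that the bracket in (11) has norm at least $C^{-1}|\xi_0||z^{\tau_0}-z'^{\tau_0}|$.

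- If the term with $p(w')$ is absent, or if $|w'|\ge r$, take $p(0)=1$ with support in $|w|<r$. The bracket has norm $|\xi_0|$.
- Otherwise, let $p_0$ be a cutoff equal to $1$ on $|w|\le r$. Since $A$ is stable, $\|(\mathrm{Id}-e^{A^\top t})^{-1}\|\le C/\min(1,|t|)$ for $t\ne0$. So $p=p_0$ gives norm at least $C^{-1}\min(1,|\tau_1-\tau_0|)|\xi_0|$. If $w'\ne0$, the choice $p(w)=p_0(w)\,(w'-w)\cdot w'/|w'|$ gives norm $|w'||\xi_0|$. One of these suffices, because
$$|z^{\tau_0}-z'^{\tau_0}|\le\min\big(1,\ |w'|+C|\tau_1-\tau_0|\big).$$

By (10), for $|\xi|\le1/\sigma$ we obtain
$$\Sigma\ge r^{C}\,|e^{A^\top s\ell}\xi|\,|z^{s\ell}-z'^{s\ell}|-1,$$
with an exponent $C$ that depends only on $N$ and $q$. Choose $\vartheta$ so that $r^C\ge\sigma^\beta$. This proves (S), and hence Result 4.3. ∎

## E Proof of Result 4.1

**Arbitrary embeddings.** Apply Lemma A.1. Outside an event of probability $\eta$, the reading $[c]_\sigma$ takes at most $C\sigma^{-N}$ values. Given $\omega$, each decoded path is $\delta$-close on $[0,s\ell]$ to a part of $\Gamma_0$ of measure at most $e^{-(h-\eta)s\ell}$. The success probability is therefore at most $2\eta+C\sigma^{(h-\eta)s-N}$. So no $s>N/h$ is reachable.

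**Linear memories.** We prove a stronger statement, which Appendix F needs. Let $Y=([z]_\sigma,[c]_\sigma)$.

**Proposition E.1.** *Let $s>1/\lambda_-$. For some $\delta>0$, no list of $e^{o(\ell)}$ paths computed from $(Y,\omega)$ contains, with probability tending to one, a path that is $\delta$-close to the true orbit on $[0,s\ell]$.*

*Proof.* Suppose that such lists exist for every $\delta$. Write $\lambda=\lambda_-$ and $h'=\sum_{a_i<\lambda}a_i$. Then $h'<h$, by the definition of $a_\flat$. Fix $\beta>0$ with $\lambda(s-\beta)\ge1$ and $\Lambda\beta<1$, and put $T=\lfloor\beta\ell\rfloor$.

Let $c^T$ and $Y^T$ be the values of $c$ and $Y$ at lag $T$. We bound the Shannon entropy $H(Y^T\mid Y,\omega)$ from both sides.

*Lower bound.* Let $\mathcal Q$ be the partition of $K$ into $\sigma$-cubes. By stationarity,
$$H(Y,Y^T,\dots,Y^{mT}\mid\omega)\le H(Y\mid\omega)+mH(Y^T\mid Y,\omega).$$
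Since $z$ is independent of $\omega$, letting $m\to\infty$ gives $H(Y^T\mid Y,\omega)\ge h_\mu(\varphi_{-T},\mathcal Q)$.

Take a finite partition $\mathcal P$ with null boundaries and $h_\mu(\varphi_{-1},\mathcal P)\ge h-\eta$. Since $\sigma e^{\Lambda T}\to0$, the cube of $z$ predicts the $\mathcal P$-cell of $z^t$ with error probability $o(1)$, uniformly in $0\le t<T$. By Fano's inequality, these $T$ cells have conditional entropy $o(T)$ given $\mathcal Q$. Therefore
$$H(Y^T\mid Y,\omega)\ge(h-\eta-o(1))\,T.\tag{12}$$

*Upper bound.* Take $\delta$, $\theta$ and $\Gamma_0$ from Lemma A.1. Let $\mathcal E$ be the event that:

- the list is correct and $z\in\Gamma_0$;
- $z$ satisfies Lemma A.2(a) with $S=s$, $a=0$, $a'=\chi_-$, and $\theta s$ in place of $\theta$;
- $M\le\ell$, both for $\omega$ and for its shift by $T$.

Then $\mathbb P(\mathcal E)\ge1-2\eta$. Given $(Y,\omega)$, Lemma A.1(b) leaves $e^{O(\eta)\ell}$ possible $s\ell$-names for $z$ on $\mathcal E$.

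Consider two such points $z,z'$ with the same $Y$ and the same name. Lemma A.2(a), together with $\chi_-\ge\lambda$ and $\lambda(s\ell-T)\ge\ell$, gives
$$|z^\tau-z'^\tau|\le\sigma^{1-O(\eta)}e^{\lambda\max(0,\tau-T)}\qquad(\tau\ge0).$$
In particular, $z^T$ is known within $\sigma^{1-O(\eta)}$. By Lemma A.3 at lag $T$, so is $\Pi_ac^T$ for every $a\ge\lambda$.

For $a<\lambda$, write $c=e^{AT}c^T+(\text{input from lags }[0,T))$. Both $c$ and this input are known within $\sigma^{1-O(\eta)}$. Hence $\Pi_ac^T$ is known within $\sigma^{1-O(\eta)}e^{aT}$. It follows that, given $(Y,\omega)$, the variable $Y^T$ takes at most $e^{h'T+O(\eta)\ell}$ values on $\mathcal E$.

Off $\mathcal E$, it takes at most $(C(1+M)/\sigma)^{n+N}$ values, where $M$ is evaluated at the shifted $\omega$ and has finite mean. Altogether,
$$H(Y^T\mid Y,\omega)\le h'T+O(\eta)\ell.$$
For small $\eta$, this contradicts (12). ∎

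## F Rounded time stamps

We prove Result 4.2(ii). Put $\sigma'=\sigma^\alpha$, and let $\bar\omega$ denote the rounded times. Given $\bar\omega$, the true times are independent and uniform in their bins. The decoders below use auxiliary randomness, which can be fixed afterwards by averaging.

**Lower bound.** Redraw each time uniformly in its bin. The result $\omega'$ is again Poisson and independent of $z$. Replacing $\omega$ by $\omega'$ changes $c$ by at most $CM(\omega)\sigma'$.

So, with probability tending to one, every reading is a reading of precision $\sigma^{\alpha-\varepsilon}$ for the scheme $\omega'$. Part (i) gives $\mathcal T_\alpha\ge(\alpha-\varepsilon)/\lambda_+$ for every small $\varepsilon>0$.

**Upper bound.** The measure $\mu$ has no atoms. By observability, almost every $z$ therefore has a channel $j$ with nonzero output. Put $\gamma(\tau)=g_j(z^\tau)e^{A\tau}b_j$.

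By Lemma C.1, the components of $\gamma'$ are linearly independent analytic functions. So $\det(\gamma'(\tau_1),\dots,\gamma'(\tau_N))\ne0$ almost surely, where the $\tau_i$ are the lags of the $N$ latest samples of channel $j$.

Put $R=\log\ell$. With probability tending to one, $(z,\bar\omega)$ has these properties:

- Each of these samples is the only sample of channel $j$ in its bin.
- The map $(\tau_i)\mapsto\sum_i\gamma(\tau_i)$ is injective on the product of their bins, with Jacobian at least $1/R$ in absolute value.
- All possible values of $c$ lie in one ball of radius $R\sigma'$.

In that case, the conditional density of $c$ given $(z,\bar\omega)$ is at most $R\sigma'^{-N}$.

Suppose that $s$ is reachable from $\bar\omega$, and fix $\delta>0$. Let $F(z,\bar\omega)$ be the set of inputs on which the decoder is $\delta$-accurate on $[0,s\ell]$. With probability tending to one, $\mathbb P(c\in F\mid z,\bar\omega)\ge1/2$. Then $F$ occupies volume at least $\sigma'^N/(2R)$ in the ball of radius $3R\sigma'$ around $[c]_{\sigma'}$.

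Draw $\lceil\ell\rceil$ uniform points from that ball and decode each of them. Each lands in $F$ with probability at least $C^{-1}R^{-N-1}$. So the resulting list contains a $\delta$-accurate path with probability tending to one.

This list uses only $[c]_{\sigma'}$ and $\omega$. Proposition E.1, applied at precision $\sigma'$, gives $s/\alpha\le1/\lambda_-$.

Finally, a decoder that uses no time stamps is admissible for every $\alpha>0$. Its horizon is therefore $0$. ∎
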